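# Trading Records for Dummies: A Short Proof of End-to-End Privacy for Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace Protocol of He, Machanavajjhala, Flynn and Srivastava (CCS 2017) links two private databases with subquadratically many secure comparisons. Their main theorem says that the protocol satisfies output constrained differential privacy. We give a short, direct proof. A non-matching record behaves like a dummy, so replacing it amounts to translating the noise vector, and privacy follows by reindexing one sum. The proof needs no composition theorem, no simulator and no lemma on the distribution of the padded counts. It covers both optimizations of the protocol at once.

The resulting $\delta$ is optimal up to a negligible term, and this exposes an off-by-one error in the published noise calibration. With the printed constant, the theorem is false. It holds with the advertised parameters once the center of the noise is raised by at most two.

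## 1 Introduction

Two organizations often want to find the individuals they have in common without exposing anyone else. Comparing every pair of records securely achieves this at quadratic cost. Hashing records into bins and comparing only selected bins is much cheaper, but it reveals the bin sizes. The Laplace Protocol (LP) of He et al. [9] hides these sizes by adding a random number of dummy records to each bin.

The main theorem of that paper [9, Theorem 4.5] states that LP satisfies *differential privacy for record linkage* (DPRL): one party's entire view is insensitive to the replacement of a non-matching record of the other party. Its proof analyzes the padding and the comparisons separately, then joins them with a composition theorem for computationally bounded adversaries. We instead compare two whole executions. Our contributions are as follows.

- We prove the privacy theorem by a single translation of the noise. The same proof covers the two optimizations of LP, which receive separate arguments in [9]. (§4.3)
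- We show that our $\delta$ cannot be lowered. In particular, the theorem cannot be proved exactly as printed. It fails even at the default parameters of [9], with each record placed in one bin. (§5)
- We recover the advertised $(\epsilon,\delta)$ guarantee for every matching rule and blocking by raising the center of the noise by at most two. Recall and subquadratic cost are retained. (§4.2–4.4)

## 2 Problem Setting & Statement

### 2.1 The Private Record Linkage Problem

We use the model of [9]. Semi-honest parties Alice and Bob hold sets $D_A$ and $D_B$, each with at most $n$ fixed-length records. For a matching rule $m$, put
$$D_A\bowtie D_B=\{(a,b)\in D_A\times D_B: m(a,b)=1\},\qquad f(D_A,D_B)=(|D_A|,\,|D_B|,\,D_A\bowtie D_B).$$

A *blocking* is a public map sending each record to a subset of $k$ bins. We write $\mathcal B_i(D)$ for the records of $D$ in bin $i$. A public set $\mathcal B^S$ lists the pairs of bins to be compared. A *dummy* is an extra record that matches nothing, including other dummies.

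A party's *view* consists of its input, its coins and the messages it receives. Adversaries are non-uniform and have size polynomial in the security parameter $\kappa$, so they read a polynomially long prefix of the view. The quantities $n$ and $k$ are polynomially bounded in $\kappa$.

The parties have a secure comparison protocol $\mathrm{SMC}(a,b)$, run with fresh coins each time. It gives both parties $(a,b)$ if $m(a,b)=1$, and null otherwise. Its security requirement, called IND-S2PC in [9], is our only cryptographic assumption:

> **(S)** If $m(a,b)=m(a,b')=0$, then Alice's views of $\mathrm{SMC}(a,b)$ and $\mathrm{SMC}(a,b')$ are computationally indistinguishable. The symmetric statement holds for Bob.

The problem is to deduce from (S) a privacy guarantee for the whole of LP.

### 2.2 Prior Work

**Composition.** The proof in [9] first bounds the likelihood ratio of the padded counts (Appendix B.3.1 there). It then analyzes the comparisons conditionally on the first phase, and applies a sequential composition theorem (Theorem 3.4). One optimization is handled by a post-processing theorem (Theorem 3.5 and Corollary 4.9). The other requires a second pass through the argument (Theorem 4.10). We know of no later proof for LP itself.

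**Simulation from leakage.** Related protocols [2, 8, 10] are analyzed in two layers. One shows that some leakage, such as a vector of padded sizes, is differentially private. One then simulates the view from that leakage.

**Padded counts.** Several papers analyze a single padded count by working with the law of the non-negative noise and treating its boundary separately: see [2, Theorem 2], [3, Theorem 6], [4] and [6, Lemma 7.1]. The shortest argument we know compares truncated and untruncated noise in total variation [3, Theorem 2], at the price of a factor $1+e^\epsilon$ on the truncation probability. Applied to LP, these results would supply only the first layer.

Each route thus needs a privacy result for the counts and a second result carrying it over to the view. Our proof works with the view from the start, and never computes the law of the truncated noise.

## 3 Output Constrained DP

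The following definitions come from [9].

**Definition 3.1 (Neighbors).** Fix $D_A$. Distinct databases $D,D'$ of Bob are *neighbors* if $f(D_A,D)=f(D_A,D')$ and no $D''\ne D$ with the same value of $f$ has $D\triangle D''\subsetneq D\triangle D'$. Neighbors for Alice are defined symmetrically.

**Definition 3.2 (DPRL).** A protocol is $(\epsilon_A,\epsilon_B,\delta_A,\delta_B)$-*DPRL* if, for every $D_A$, all neighbors $D,D'$ and every adversary $T$,
$$\Pr[T(\mathrm{VIEW}_A(D_A,D))=1]\le e^{\epsilon_B}\Pr[T(\mathrm{VIEW}_A(D_A,D'))=1]+\delta_B,$$
and Bob's view satisfies the corresponding inequality with $\epsilon_A,\delta_A$.

We need one fact about neighbors [9, Theorem 3.6], which we reprove.

**Lemma 3.3.** *If $D,D'$ are neighbors, then $D'=D-b+b'$, where neither $b$ nor $b'$ matches a record of $D_A$.*

*Proof.* The sets are distinct and equally large, so there are $b\in D\setminus D'$ and $b'\in D'\setminus D$. The joins agree, so neither record has a match. Hence $D-b+b'$ has the same value of $f$, and by minimality it equals $D'$. ∎

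The *sensitivity* $\Delta$ of the blocking is the maximum of $\sum_i\big||\mathcal B_i(D)|-|\mathcal B_i(D')|\big|$ over neighbors of either party. We assume $\Delta\ge1$.

## 4 The Laplace Protocol

### 4.1 Algorithm Description

Each party has its own privacy parameter $\epsilon>0$ and real *center* $\mu$, with $|\mu|$ and $1/\epsilon$ polynomially bounded in $\kappa$. We omit the subscripts $A,B$ where possible. With $r=e^{\epsilon/\Delta}$, the party's noise has the law
$$\Pr[\eta=z]\ \propto\ r^{-|z-\mu|},\qquad z\in\mathbb Z. \tag{1}$$

> **Algorithm 1 (LP).**
> 1. Each party hashes its records into the bins, draws independent $\eta_1,\dots,\eta_k$ from (1), and adds $\eta_i^+=\max(\eta_i,0)$ dummies to bin $i$.
> 2. Each party puts every bin in uniformly random order and announces the padded sizes.
> 3. For each $(i,j)\in\mathcal B^S$, the parties run SMC on every entry of Alice's bin $i$ with every entry of Bob's bin $j$. They output the pairs found.

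The order within a bin is left unspecified in [9]. Some convention like Step 2 is necessary, because in sorted order the position of a matched record would reveal how many records precede it.

There are two optional optimizations.

- *Sort & Prune (SP)* reorders and discards pairs of $\mathcal B^S$ according to the padded sizes.
- *Greedy Match & Clean (GMC)* runs between blocks of comparisons. Each party in turn removes its already output records from its bins, tests the other party's already output records against its remaining entries in the clear, and sends the enlarged output. This repeats until nothing changes.

For a target $\delta\in(0,1)$, the center chosen in [9] is the number $\eta_0$ given by
$$r^{-\eta_0}=(r+1)\beta,\qquad \beta=1-(1-\delta)^{1/\Delta}. \tag{2}$$
The normalizing constant printed there is valid only for integer centers. We normalize (1) for every center.

On either side of $\mu$, the weights in (1) decay geometrically with ratio $1/r$. So $\mathbb E|\eta-\mu|\le 1+1/(r-1)$, and
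$$\mathbb E\,\eta^+\le \mu^++1+\Delta/\epsilon. \tag{3}$$
Let $c$ be the larger of the two parties' bounds in (3). The expected number of SMC calls is at most $k^2(n+c)^2$, which is polynomial in $\kappa$.

### 4.2 Correctness Analysis

**Theorem 4.1.** *Algorithm 1 outputs exactly the matching pairs found by the unpadded blocking.*

*Proof.* Padding deletes no record, and a dummy is never part of a match. ∎

### 4.3 Privacy Analysis

**Theorem 4.2 (Main theorem).** *For each party's noise, let*
$$\delta^*=1-\Pr[\eta\ge1]^{\Delta}.$$
*Then LP, with or without SP and GMC, is $(\epsilon_A,\ \epsilon_B,\ \delta_A^*+\mathrm{negl}(\kappa),\ \delta_B^*+\mathrm{negl}(\kappa))$-DPRL.*

*Proof.* We prove Bob's guarantee. Exchanging the names proves Alice's. Fix $D_A$, neighbors $D,D'$ and an adversary $T$. For $x\in\mathbb Z^k$, let $t(x)$ be the probability that $T$ accepts Alice's view when Bob has database $D$ and untruncated noise vector $x$. Define $t'(x)$ likewise for $D'$. Put
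$$d_i=|\mathcal B_i(D)|-|\mathcal B_i(D')|.$$
By Lemma 3.3, each $d_i$ lies in $\{-1,0,1\}$, and at most $\Delta$ of them are nonzero. Call $x$ *good* if $x_i\ge1$ whenever $d_i\ne0$. Bob's noise is good with probability at least $1-\delta^*$.

*Trading.* Let $x$ be good, and compare the run $(D,x)$ with the run $(D',x+d)$. For every $i$,
$$|\mathcal B_i(D)|+x_i^+=|\mathcal B_i(D')|+(x_i+d_i)^+,$$
since either $d_i=0$ or neither truncation has any effect. So each padded bin of Bob has the same size in both runs. By Lemma 3.3, it also holds the same matching records. Its other entries, real or dummy, match nothing that Alice holds; call them *idle*.

Give Alice the same ordered bins in both runs, and couple Bob's shuffles so that the matching records occupy the same positions. Every comparison, secure or in the clear, then has the same result in both runs. These results and the padded sizes determine the schedule of calls and all messages outside the calls, including those of SP and GMC. Hence Alice's two views differ only inside calls where one idle entry stands in for another.

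Switch these calls one at a time. Given the ordered bins, the calls are independent, so at each switch the rest of the view can be fixed and hardwired into $T$. By (S), each switch changes the acceptance probability by at most a negligible $\nu$, which depends only on SMC and the size of $T$. Thus
$$t(x)\le t'(x+d)+\nu N(x), \tag{4}$$
where $N(x)$ is the expected number of calls in the run $(D,x)$.

*Summing.* Let $w(x)\propto r^{-\sum_i|x_i-\mu|}$ be the law of Bob's noise vector. The triangle inequality gives $w(x)\le r^\Delta w(x+d)=e^\epsilon w(x+d)$. Also, $\nu\sum_x w(x)N(x)$ is negligible, because the expected number of calls is polynomial. Using (4) for good $x$ and $t(x)\le1$ otherwise,
$$\sum_x w(x)\,t(x)\ \le\ e^\epsilon\sum_x w(x+d)\,t'(x+d)+\delta^*+\mathrm{negl}(\kappa).$$
The sum on the left is the probability that $T$ accepts on $D$. After reindexing, the sum on the right is the probability that it accepts on $D'$. ∎

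To choose the center, we evaluate $\delta^*$. Let $\theta=\mu-\lfloor\mu\rfloor$. The weights in (1) sum to $(r^\theta+r^{1-\theta})/(r-1)$. Those with $z\le0$ sum to at most $\sum_{z\le0}r^{z-\mu}=r^{1-\mu}/(r-1)$. Therefore
$$\Pr[\eta\le0]\le\frac{r^{1-\mu}}{r^\theta+r^{1-\theta}},\qquad\text{with equality if }\mu\ge0. \tag{5}$$

**Corollary 4.3.** *Let $\eta_0$ be as in (2).*

*(a) The center $\mu=\lfloor\eta_0\rfloor+2$ gives $\delta^*<\delta$. If both parties use it, then for fixed privacy parameters and sensitivity, and all large $\kappa$, LP is $(\epsilon_A,\epsilon_B,\delta_A,\delta_B)$-DPRL, with or without SP and GMC.*

*(b) The center $\mu=\lceil\eta_0\rceil$ gives $\delta^*\le e^{\epsilon/\Delta}\delta$.*

*(c) The center $\mu=(\Delta/\epsilon)\ln^2 n$ gives $\delta^*\le\Delta\, r\, n^{-\ln n}$.*

*Proof.* For integer $\mu$, (2) and (5) give $\Pr[\eta\le0]\le r^{\eta_0+1-\mu}\beta$. In (a) this is less than $\beta$, so $\delta^*<1-(1-\beta)^\Delta=\delta$. The constant gap absorbs the negligible term.

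In (b) it is at most $r\beta$. The function $\varphi(u)=1-(1-\min(u,1))^\Delta$ is nondecreasing and concave on $u\ge0$, with $\varphi(0)=0$. So $\delta^*\le\varphi(r\beta)\le r\varphi(\beta)=r\delta$.

In (c), (5) gives $\delta^*\le\Delta\Pr[\eta\le0]\le\Delta r^{1-\mu}$. ∎

Part (a) is Theorem 4.5, Corollary 4.9 and Theorem 4.10 of [9], with the corrected center. Part (c) gives their Theorem 4.6 with its center unchanged.

### 4.4 Efficiency Analysis

The correction preserves the cost bound of [9, Theorem 4.8], by the same calculation. The first hypothesis below is used tacitly there.

**Theorem 4.4.** *Fix the privacy parameters. Suppose that each record goes to $O(1)$ bins, each bin is compared with $O(1)$ bins, $k=O(n^\gamma)$ for some $\gamma<2$, and the unpadded blocking makes $C=o(n^2)$ comparisons. With any center in Corollary 4.3, LP makes $o(n^2)$ secure comparisons in expectation.*

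*Proof.* By (3), $c=O(\ln^2 n)$. The two parties' noises are independent, and the optimizations never add calls. So the expectation is at most
$$\sum_{(i,j)\in\mathcal B^S}\big(|\mathcal B_i(D_A)|+c\big)\big(|\mathcal B_j(D_B)|+c\big)=C+O(cn+c^2k)=o(n^2).\qquad∎$$

## 5 Tightness

We now show that the short proof loses nothing in the worst case.

**Theorem 5.1.** *Fix Bob's $\epsilon$ and $\mu$.*

*(a) For each $\Delta\ge1$, there is a blocking of sensitivity $\Delta$ for which Algorithm 1 is not DPRL with any $\delta_B<\delta_B^*$.*

*(b) There is a blocking with one bin per record and $\Delta=2$ for which Algorithm 1 is not DPRL with any $\delta_B<\Pr[\eta\le0]$.*

*Proof.* Take the domain $\{a,b,b'\}$, let $m$ be equality, and compare all pairs of bins. For $D_A=\{a\}$, the databases $D=\{b\}$ and $D'=\{b'\}$ are neighbors. Send $a$ and $b$ to bin $0$ only.

For (a), send $b'$ to bins $0,1,\dots,\Delta$. The sensitivity is $\Delta$. Let $T$ accept when one of Bob's padded bins $1,\dots,\Delta$ is empty. This has probability $1-\Pr[\eta\ge1]^\Delta$ on $D$, and probability $0$ on $D'$.

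For (b), send $b'$ to bin $1$ only. Bob's padded bin $1$ is empty with probability $\Pr[\eta\le0]$ on $D$, and never on $D'$. ∎

Announcing the sizes is not the cause: Alice's bin $0$ is nonempty, so she can also read them off the numbers of comparisons.

**Corollary 5.2.** *With the published center $\mu=\eta_0\ge0$, we have $\delta^*>\delta$, so Theorem 4.5 of [9] fails as printed. If $\epsilon>2\ln2$, it fails even with one bin per record.*

*Proof.* Since $(r^\theta-1)(r^{1-\theta}-1)\ge0$, the denominator in (5) is at most $r+1$. Hence $\Pr[\eta\le0]\ge r\beta>\beta$, and so $\delta^*>\delta$. For $\Delta=2$ we have $\delta\le2\beta$, so $\Pr[\eta\le0]\ge e^{\epsilon/2}\delta/2$. Now apply Theorem 5.1. ∎

The original argument charges only *negative* noise to $\delta$. Noise equal to *zero* must be charged too, since it leaves no dummy to trade for the incoming record.

The discrepancy is small and easily repaired. At the defaults of [9], $\epsilon=1.6$ and $\delta=10^{-5}$, taking $\Delta=2$ gives $\eta_0\approx13.79$. The revealing event in Theorem 5.1(b) then has probability above $1.11\times10^{-5}$. The corrected center is $15$, which gives $\delta^*<0.85\times10^{-5}$.

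## 6 Related Work

The protocol, the privacy definition and the observation that the two exchanged records produce the same null outputs are due to He et al. [9]. Translating the noise goes back to the analysis of the Laplace mechanism [5]. It was developed into a general method under the names approximate coupling [1] and randomness alignment [12]. The hybrid argument is standard [7].

Dummies were used earlier to hide message counts in Vuvuzela [11]. The closest relative of our trading step is in Feldman, McMillan and Talwar [6]. In their study of batches for private learning, they condition on the released count, so that a removed user is replaced by a dummy.

The role of the smallest possible count is well understood for a single padded query [4]. Shrinkwrap [2] already adds the sensitivity to the center of the same noise distribution. We have not seen the resulting failure of the LP calibration recorded. Our contribution is to apply one noise translation to the entire two-party execution, which removes the intermediate results and gives the optimal $\delta$.

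## 7 Conclusion

The privacy of the Laplace Protocol follows from one observation: whenever each affected bin has a dummy to spare, replacing a non-matching record is indistinguishable from translating the noise. The translation costs a factor $e^\epsilon$, and the chance that a dummy is missing gives $\delta$. This $\delta$ is optimal over blockings of a given sensitivity. A particular blocking may admit a smaller one, which we have not tried to determine.
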